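# How Much Is the Box Worth? A Sharp Comparison of the Box-Elastic Net and the Elastic Net under Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Box-Elastic Net (Box-EN) restricts the Elastic Net (EN) to a box that contains the signal. We ask how many measurements this restriction is worth. For Gaussian matrices known up to an additive error, we prove that the tuned Box-EN is never worse than the tuned EN. For zero-mean signals, it is also never better than the tuned EN with twice as many measurements. Both statements hold for every box containing the signal, symmetric or not, and at every sampling ratio, noise level and uncertainty level. The factor two is sharp, and no finite factor suffices without the zero-mean assumption. For a symmetric box and sparsity $\kappa\to0$, the factor falls to $1+\kappa^{1+o(1)}$. Retuning is essential: at equal regularizers, a correct box can raise the error from order $\sigma^2$ to order $1/\log(1/\sigma)$.

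## I. Introduction

Let $\mathbf y=\mathbf H\mathbf x_0+\mathbf z$, and suppose that only a noisy copy $\mathbf A$ of $\mathbf H$ is available. Alrashdi, Ben Atitallah and Al-Naffouri [1] estimate $\mathbf x_0$ by the Box-EN,
$$
\hat{\mathbf x}=\arg\min_{\mathbf x\in[l,u]^n}\ \|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda_1\|\mathbf x\|_1+\lambda_2\|\mathbf x\|_2^2,\qquad l\le0\le u. \tag{1}
$$
Dropping the constraint gives the standard EN. They compute the limiting mean squared error (MSE) with the Convex Gaussian Min-max Theorem (CGMT) [2], and find in simulations that the box improves it. Does it always do so, and how many extra measurements would buy the same improvement?

Earlier comparisons mostly concern exact recovery or extreme noise levels. Without noise, a box halves the number of measurements needed for a binary vector [3], and thresholds for box-constrained $\ell_1$ minimization are known [4], [5]. Limits on the gain from combining norms, again for exact recovery, are given in [6], [7]. With noise, [8] compares tuned bridge estimators through limiting expansions, and [9] bounds the error of convex penalties from below. A smaller correct constraint set can also increase the risk of a projection estimator at large noise, although this cannot happen to leading order at small noise [10].

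In this letter we prove, for zero-mean signals, that
$$
\mathrm{MSE}^\star_{\rm EN}(2\delta)\ \le\ \mathrm{MSE}^\star_{\rm Box}(\delta)\ \le\ \mathrm{MSE}^\star_{\rm EN}(\delta), \tag{2}
$$
where $\delta$ is the number of measurements per unknown and the star denotes optimal tuning. Thus the halving seen in noiseless binary recovery is the most that any box can achieve, at any noise level. To our knowledge, neither inequality was known. The main step is a scalar comparison (Lemma 4), which needs no symmetry of the box or of the signal.

## II. Problem Setup

### A. System Model

As in [1], $\mathbf A=\gamma\mathbf H+\epsilon\boldsymbol\Omega$ with $\gamma^2+\epsilon^2=1$. The $m\times n$ matrices $\mathbf H,\boldsymbol\Omega$ have iid $\mathcal N(0,1/n)$ entries, $\mathbf z$ has iid $\mathcal N(0,\sigma_z^2)$ entries, and $m/n\to\delta$. We assume $\gamma,\sigma_z>0$. The entries of $\mathbf x_0$ are iid copies of a variable $X\in[l,u]$ with $\kappa=\mathbb P(X\ne0)>0$. All these objects are independent. Put
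$$
S=\gamma X,\qquad \sigma^2=\sigma_z^2+\epsilon^2\,\mathbb EX^2 .
$$

Throughout, $Z$ is an independent standard normal variable with density $\varphi$, tail $Q$ and hazard rate $h=\varphi/Q$. The function $Q$ is log-concave. For $x\ge0$ we use $h(x)\ge x$ and the bound $h(x)\ge(3x+\sqrt8)/4$, which follows from [11].

### B. Performance Metrics

Let $\mathrm{MSE}_{\rm Box}$ and $\mathrm{MSE}_{\rm EN}$ be the limits in probability of $\|\hat{\mathbf x}-\mathbf x_0\|_2^2/n$ with and without the box. A star denotes the infimum over $\lambda_1\ge0$ and $\lambda_2>0$. When $\delta$ changes, $\sigma_z$, $\epsilon$ and the law of $X$ stay fixed.

## III. Approach and Proofs

### A. Applying the CGMT

We first recast the formula of [1] in the parameters used for message passing [12]. Let $f_\alpha(v)=\operatorname{sgn}(v)(|v|-\alpha)_+$. A triple $(c,\alpha,\tau)$ defines $V=S+\tau Z$ and the rule
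$$
\eta(V)=\operatorname{clip}_{[l,u]}\big(c\tau f_\alpha(V/\tau)\big).
$$
For an *unboxed* triple the clipping is omitted. Set
$$
R=\mathbb E(\eta-S)^2,\qquad M=\mathbb E(\eta-X)^2,\qquad D=\mathbb E\,\eta'(V).
$$
A triple with $0<c<1$, $\alpha\ge0$ and $\tau>0$ is *admissible* if
$$
\delta\tau^2=\sigma^2+R,\qquad b:=\delta-D>0. \tag{3}
$$

**Lemma 1.** *With or without the box, the relations*
$$
\lambda_1=2b\alpha\tau,\qquad \lambda_2=b(1-c)/c \tag{4}
$$
*match admissible triples one-to-one with regularizers $\lambda_1\ge0$, $\lambda_2>0$. The empirical law of $(x_{0,i},\hat x_i)$ converges to that of $(X,\eta(V))$, and the MSE equals $M$.*

*Proof.* Consider the following functional of square-integrable $\xi=\xi(X,Z)$, with values in $[l,u]$ if the box is present:
$$
\mathcal L(\xi)=\Big(\sqrt{\delta(\sigma^2+\mathbb E(\xi-S)^2)}-\mathbb E[Z(\xi-S)]\Big)_+^2+\lambda_1\mathbb E|\xi|+\lambda_2\mathbb E\xi^2 .
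$$
It is strongly convex, so it has a unique minimizer. The bracket is positive there. Otherwise optimality would force $\xi=0$, where the bracket is positive.

Write the square root as $\delta\tau$ and the bracket as $b\tau$. The first-order condition says that $\xi$ minimizes $b(\xi-V)^2+\lambda_1|\xi|+\lambda_2\xi^2$ pointwise. With Stein's identity, this is exactly $\xi=\eta(V)$ together with (3) and (4).

The CGMT [2] compares
$$
\Phi=\min_{\mathbf w}\max_{\mathbf u}\ \mathbf u^T\mathbf G\mathbf w+\psi,\qquad
\Phi'=\min_{\mathbf w}\max_{\mathbf u}\ \|\mathbf w\|\mathbf g^T\mathbf u-\|\mathbf u\|\mathbf h^T\mathbf w+\psi ,
$$
over compact sets, where $\mathbf G,\mathbf g,\mathbf h$ are standard Gaussian and $\psi(\mathbf w,\mathbf u)$ is continuous. It gives $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. For convex sets and convex-concave $\psi$, it also gives $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$.

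The matrix $\boldsymbol\Omega'=\epsilon\mathbf H-\gamma\boldsymbol\Omega$ is independent of $\mathbf A$, and $\mathbf y=\mathbf A(\gamma\mathbf x_0)+\epsilon\boldsymbol\Omega'\mathbf x_0+\mathbf z$. Since $\lambda_2\|\hat{\mathbf x}\|^2\le\|\mathbf y\|^2$, we may restrict to $\|\mathbf x\|\le C\sqrt n$. On this ball the normalized auxiliary objective of (1) is the empirical version of $\mathcal L$, up to a uniform $o_P(1)$.

The vector $\tilde x_i=\eta(\gamma x_{0,i}+\tau h_i)$ satisfies the first-order condition of that empirical functional up to $o_P(1)$. Hence the objective tends to $\min\mathcal L$ at $\tilde{\mathbf x}$, and is everywhere at least $\min\mathcal L+\lambda_2\|\mathbf x-\tilde{\mathbf x}\|^2/n-o_P(1)$. Apply the second CGMT bound to the whole feasible set, and the first to the set where the MSE or a Lipschitz test average deviates from its claimed limit. ∎

### B. Two Risk Formulas

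Fix $\alpha$ and define
$$
q(x)=Q(\alpha+x),\quad p(x)=q(x)+q(-x),\quad K(x)=\int_0^x2a\,q(a)\,da,\quad J=K(\infty)=\mathbb E(Z-\alpha)_+^2 .
$$
On $[0,\infty)$, the function $p(x)=\mathbb P(|x+Z|>\alpha)$ is the distribution function of a variable $T$, which we take independent of everything else. It has an atom $p_0=2q(0)$ at zero and density $2\varphi(\alpha)e^{-a^2/2}\sinh(\alpha a)$ for $a>0$.

**Lemma 2.** *For $s\ge0$ and $F=\nu f_\alpha(s/\nu+Z)$,*
$$
\mathbb EF=\int_0^sp(x/\nu)\,dx=\mathbb E(s-\nu T)_+,\qquad \mathbb EF^2=2\nu^2J+\mathbb E(s-\nu T)_+^2. \tag{5}
$$
*If $g=\operatorname{clip}_{[-d_-,d_+]}\circ f_\alpha$ with $d_\pm\ge0$, and $s\in[-d_-,d_+]$, then*
$$
\mathbb E(g(s+Z)-s)^2=\mathbb E\min(|s|,T)^2+K(d_+-s)+K(d_-+s). \tag{6}
$$

*Proof.* Formula (5) holds at $s=0$, and $\partial_s\mathbb EF=p(s/\nu)$, $\partial_s\mathbb EF^2=2\mathbb EF$. It follows that the unclipped risk is $2J+\mathbb E\min(|s|,T)^2$. For $a>d_+-s$ we have $\mathbb P(f_\alpha(s+Z)-s>a)=q(a)$. So clipping from above removes $J-K(d_+-s)$ from the risk. Clipping from below is symmetric. ∎

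In particular, every unboxed triple with $0<c\le1$ has
$$
M=2c^2\tau^2J+\mathbb E\big(|X|-c(\gamma|X|-\tau T)_+\big)^2, \tag{7}
$$
which is strictly increasing in $\tau$.

### C. Adding the Box

Clipping lowers the scalar risk. The point to check is that the resulting triple still corresponds to nonnegative regularizers.

**Lemma 3.** *If $(c,\alpha,\tau)$ is admissible without the box, then some $(c,\alpha,\tau')$ with $\tau'<\tau$ is admissible with the box. It has a larger $b$ and a smaller $M$.*

*Proof.* The box contains both $S$ and $X$, so clipping strictly lowers $R$ and $M$. By continuity, the boxed equation in (3) has a root $\tau'<\tau$. By (7), the new $M$ is smaller than the old one.

At any root of that equation, Stein's identity gives
$$
2D=1+\delta-\sigma^2/\tau^2-\mathbb E(V-\eta)^2/\tau^2 .
$$
Without the box, $|V-\eta|/\tau$ is a fixed increasing function of $|S/\tau+Z|$, so its second moment increases when $\tau$ decreases. Clipping moves $\eta$ toward zero and increases $|V-\eta|$ further. Hence $D$ decreases and $b$ increases. ∎

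### D. Trading the Box for Half the Noise

Let $g$ be as in Lemma 2, let $U\in[-d_-,d_+]$ be independent of $Z$, and put $G=g(U+Z)$. We say that $\tilde G$ *dominates* $G$ if
$$
\mathbb E[U\tilde G]\ge\mathbb E[UG],\qquad \mathbb E(\tilde G-U)^2\le\mathbb E(G-U)^2. \tag{8}
$$
These conditions imply $\mathbb E(\tilde G-kU)^2\le\mathbb E(G-kU)^2$ for every $k\ge1$. This is what will absorb both the ridge penalty and the matrix uncertainty.

**Lemma 4.** *If $\mathbb EU=0$, then $G$ is dominated by $\tilde G=\frac{\rho}{\sqrt2}f_{\alpha'}(\sqrt2\,U+Z)$ for some $\rho\in[0,1]$ and $\alpha'\in\{0,\alpha\}$.*

*Proof.* Put $d=(d_-+d_+)/2$, $d_0=\sqrt5/4$ and $\mu(s)=\mathbb Eg(s+Z)$. We may assume $v:=\mathbb EU^2>0$.

**Narrow boxes: $d\le d_0$.** Take $\alpha'=0$ and $\rho=\mathbb E[UG]/v$. Then $\rho\in[0,1]$ because $0\le\mu'\le1$, and the first condition in (8) is an equality.

Let $\varsigma(s)^2=2\operatorname{Var}g(s+Z)$. The Hammersley–Chapman–Robbins bound, which is Cauchy–Schwarz against the likelihood ratio, gives
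$$
(\mu(s)-\mu(s'))^2\le\big(e^{(s-s')^2}-1\big)\operatorname{Var}g(s+Z)\le(s-s')^2\varsigma(s)^2 .
$$
Here we used $(s-s')^2\le5/4$ and $e^x-1\le2x$ on $[0,5/4]$.

Let $U'$ be an independent copy of $U$, and put $\underline\varsigma=\min(\varsigma(U),\varsigma(U'))$. Then $\mathbb E[UU'\underline\varsigma]=\int_0^\infty\mathbb E[U;\varsigma(U)>t]^2dt\ge0$, so
$$
2v\rho=\mathbb E[(U-U')(\mu(U)-\mu(U'))]\le\mathbb E[(U-U')^2\underline\varsigma]\le2v\,\mathbb E\varsigma(U).
$$
Also $\rho^2v\le\mathbb E\mu(U)^2$ by Cauchy–Schwarz. Therefore
$$
\mathbb E\tilde G^2=\rho^2v+\rho^2/2\le\mathbb E\mu(U)^2+\tfrac12\mathbb E\varsigma(U)^2=\mathbb EG^2,
$$
which proves (8).

**Wide boxes: $d\ge d_0$.** Take $\alpha'=\alpha$ and
$$
\beta=q(d)/q(0),\qquad \theta=\min(\beta,\,0.35),\qquad \rho=1-\theta .
$$
Log-concavity gives $\beta\le2Q(d)$. We prove three inequalities and then combine them.

*Step 1: for $x\in[-d_-,d_+]$,*
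$$
\mu'(x)\le\rho\,p(\sqrt2x). \tag{9}
$$
By convexity of $q$ on $[0,\infty)$,
$$
\mu'(x)=p(x)-q(d_+-x)-q(d_-+x)\le p(x)-\beta p_0 .
$$
This proves (9) if $\alpha=0$, so let $\alpha>0$. We also have $\mu'(x)\le1-2Q(d)$, since $\mu'(x)$ is the Gaussian measure of a set of length $2d$. With
$$
r=\frac{1-p(x)}{1-p_0},\qquad r_*=\frac{Q(d)-Q(d+\alpha)}{Q(0)-Q(\alpha)},
$$
the two bounds together read
$$
\mu'(x)\le(1-\beta)p_0+(1-p_0)\big(1-\max(r,r_*)\big). \tag{10}
$$

Next we use $(1-p(\sqrt2x))(1-p_0)\le(1-p(x))^2$. This is a known log-concavity property of the noncentral chi-square law [13], and it can be seen directly. Up to a common factor, the two sides are the Gaussian integrals over $[-\alpha,\alpha]^2$ of $\cosh(\sqrt2xv_1)+\cosh(\sqrt2xv_2)$ and of its rotation by $45^\circ$. On each circle about the origin, the square occupies equal arcs centered on the diagonals. These are the arcs on which the first integrand is smallest, because $\cosh\sqrt t$ is convex. Thus
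$$
p(\sqrt2x)\ge p_0+(1-p_0)(1-r^2).
$$
Comparing with (10), it suffices to show $\rho(1+r_*)\ge1$. This follows from $r_*\ge\theta/0.65$, which we now check.

By Jensen's inequality,
$$
r_*=e^{-d^2/2}\,\mathbb E[e^{-dZ}\mid0<Z<\alpha]\ge e^{-B},\qquad B=d(d+\alpha)/2 .
$$
If $B\le0.6$, then $r_*>0.54>0.35/0.65$. If $B>0.6$, write
$$
\log(1/\beta)-B=\int_0^d\big[h(\alpha+a)-a-\alpha/2\big]\,da .
$$
The integrand is at least $\max\{0,(\sqrt8+\alpha-a)/4\}$. For $d\ge1$ the integral exceeds $0.58$. For $d_0\le d\le1$ it is at least $B/2+d/\sqrt2-3d^2/8>0.48$. Both exceed $\log(1/0.65)<0.44$, so $r_*\ge\beta/0.65$.

*Step 2: for $0\le s\le2d$,*
$$
\mathbb E\,k_s(T)\le p_0\theta^2s^2,\quad\text{where }k_s(a)=\big(\theta s+\rho\min(s,a/\sqrt2)\big)^2-\min(s,a)^2. \tag{11}
$$
The atom of $T$ contributes exactly $p_0\theta^2s^2$. The function $k_s$ changes sign once, from positive to negative. So a nonpositive integral of $k_s$ stays nonpositive when its weight is multiplied by a nonnegative increasing function. Since $\sinh(\alpha a)/a$ is nondecreasing, it suffices to prove
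$$
I:=\int_0^\infty k_s(a)\,ae^{-a^2/2}da\le0 .
$$
After rescaling $a$, the same principle reduces $s\le1.9$ to $s=1.9$. Moreover, $k_s$ increases with $\theta$. It is therefore enough to treat $(s,\theta)=(1.9,\,0.35)$, and $s>1.9$ with $\theta=2Q(s/2)$.

In both cases $\theta(s-\sqrt\pi/2)\le0.36$. For the second case, maximize over $s$ using $Q(x)\le Q(1)e^{-h(1)(x-1)}$, where $Q(1)\approx0.15866$ and $h(1)\approx1.5251$; the result is below $0.359$. Replacing $\min(s,a/\sqrt2)$ by $a/\sqrt2$ now gives
$$
I\le\Big(\theta s+\rho\tfrac{\sqrt\pi}2\Big)^2+\Big(1-\frac\pi4\Big)\rho^2-2(1-e^{-s^2/2})\le1.554+0.215\rho^2-2(1-e^{-s^2/2}).
$$
For $1.9\le s\le2.1$ we have $\rho^2<1/2$, so $I\le1.662-1.671<0$. For $s\ge2.1$ we have $I\le1.769-1.779<0$.

*Step 3: for $0\le t\le d$,*
$$
K(d-t)+K(d+t)\ge\rho^2J+p_0\theta^2t^2. \tag{12}
$$
Put $\bar q=q/q(0)$ and $w(a)=2a(\mathbb 1_{a<d-t}+\mathbb 1_{a<d+t}-\rho^2)$. The claim is $\int_0^\infty w\bar q\ge2\theta^2t^2$. Note that $w$ is positive before $d+t$ and negative after it.

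Let $L=\log(1/\theta)>1$. On $[0,d]$, log-concavity gives $\bar q(a)\ge\theta^{a/d}$, so
$$
\int_0^dw\bar q\ \ge\ 2\theta^2d^2\,(2-\theta)\frac{e^L-1-L}{L^2}\ \ge\ 2\theta^2d^2. \tag{13}
$$
Suppose that $q_*>0$ is such that $\bar q/q_*$ is at least $1$ on $[0,d]$, equals $1$ at $d$, and is nonincreasing afterwards. Then
$$
\int_d^\infty w\bar q\ \ge\ \frac{\bar q}{q_*}(d+t)\int_d^\infty wq_*\ \ge\ \min\Big\{0,\int_d^\infty wq_*\Big\}.
$$
Hence $\int_0^\infty w\bar q\ge\min\{\int_0^dw\bar q,\ \int_0^\infty wq_*\}$. By (13), it remains to find such a $q_*$ with $\int_0^\infty wq_*\ge2\theta^2t^2$.

If $\beta\le0.35$, take $q_*(a)=\theta^{a/d}$, which qualifies by log-concavity. With $\zeta=Lt/d\le L$,
$$
\int_0^\infty wq_*=\frac{4\theta d^2}{L^2}\big[\sinh L+1-(1+L)\cosh\zeta+\zeta\sinh\zeta\big].
$$
For fixed $\zeta$, the bracket increases with $L\ge\zeta$. At $L=\zeta$ it equals $1-(1+\zeta)e^{-\zeta}\ge e^{-\zeta}\zeta^2/2$. So it is at least $\theta\zeta^2/2$, as required.

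If $\beta>0.35$, take $q_*(a)=\beta\,Q(d_0a/d)/Q(d_0)$, which qualifies because $h$ is increasing and $d\ge d_0$. Let $K_0(x)=\frac12-x\varphi(x)-(1-x^2)Q(x)$ be $K$ at $\alpha=0$, and put
$$
\Psi(x)=K_0(d_0-x)+K_0(d_0+x)-0.65^2/2,\qquad0\le x\le d_0 .
$$
Convexity of $Q$ and the bound $\varphi(d_0+x)+\varphi(d_0-x)\le2\varphi(d_0)$ give $\Psi'(x)\ge4x\,(Q(d_0)-d_0\varphi(d_0))$. Since $Q(d_0)\approx0.28808$ and $\varphi(d_0)\approx0.34123$, we get $\Psi(x)\ge0.011+0.194x^2\ge0.22x^2$. Therefore
$$
\int_0^\infty wq_*=\frac{\beta d^2}{Q(d_0)d_0^2}\,\Psi(d_0t/d)\ge0.26\,t^2\ge2\theta^2t^2 .
$$

*Conclusion.* Since $\mathbb EU=0$, we have $\mathbb E[UG]=\mathbb E[U(\mu(U)-\mu(0))]$. So (5) and (9) give the first condition in (8).

Let $o=(d_+-d_-)/2$ be the center of the box. By (5) and (11), and by (6) and (12), respectively,
$$
\mathbb E(\tilde G-U)^2\le\mathbb E\min(|U|,T)^2+\rho^2J+p_0\theta^2\,\mathbb EU^2,
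$$
$$
\mathbb E(G-U)^2\ge\mathbb E\min(|U|,T)^2+\rho^2J+p_0\theta^2\,\mathbb E(U-o)^2 .
$$
Finally, $\mathbb E(U-o)^2=\mathbb EU^2+o^2$, which gives the second condition. ∎

### E. Returning to the Vector Problem

The rule produced by Lemma 4 need not be admissible. The next lemma repairs this.

**Lemma 5.** *Suppose an unboxed triple with $0\le c<1$ satisfies $\delta\tau^2\ge\sigma^2+R$. Then there is an admissible unboxed triple whose $M$ and $\tau$ are no larger.*

*Proof.* Fix $\bar c\in(c,1)$. Minimize $M$ over the compact set of triples in $[0,\bar c]\times[0,\infty]\times[\sigma/\sqrt\delta,\tau]$ that satisfy the inequality. From now on, $(c,\alpha,\tau)$ denotes a minimizer.

Its rule is not zero, because a small positive multiple of $V$ would lower both $R$ and $M$. By (7), the inequality is then an equality. It remains to show $D<\delta$.

Suppose $D\ge\delta$, so that $R-\tau^2D\le-\sigma^2$. Replace $c$ by $c-t(1-c)$ and $c\alpha$ by $(1+t)c\alpha$. At $t=0$ this moves $\eta$ with velocity $(\eta-V)\mathbb 1_{|V|>\alpha\tau}$. For $Y\in\{S,X\}$ we have $\mathbb E[YV;|V|\le\alpha\tau]\ge0$. Hence
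$$
\tfrac12\partial_t\mathbb E(\eta-Y)^2\le\mathbb E[(\eta-Y)(\eta-V)]=R-\tau^2D+\mathbb E[(Y-S)(V-\eta)].
$$
Since $\mathbb E[X\eta]\ge0$, the last expectation is at most $\gamma(1-\gamma)\mathbb EX^2\le\epsilon^2\mathbb EX^2<\sigma^2$. So both $R$ and $M$ strictly decrease, which contradicts minimality. ∎

## IV. Main Results

**Theorem 1 (A retuned box always helps).** *For any $X\in[l,u]$ and any EN regularizers, there are Box-EN regularizers with strictly smaller MSE at the same $\delta$. In particular, $\mathrm{MSE}^\star_{\rm Box}(\delta)\le\mathrm{MSE}^\star_{\rm EN}(\delta)$.*

*Proof.* Combine Lemmas 1 and 3. ∎

*Remark 1 (How to retune).* By (4), the new regularizers are $\lambda_1b'\tau'/(b\tau)$ and $\lambda_2b'/b$, where $b'>b$. So this retuning always increases the ridge penalty.

*Remark 2 (Support recovery).* Threshold the EN at $0<\xi\le\min(-l,u)$ and the retuned Box-EN at $\xi\tau'/\tau$. The two tests compare $|S/\tau+Z|$ and $|S/\tau'+Z|$ with the same level. So the off-support success probabilities agree, and the Box-EN has the larger on-support success probability.

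**Theorem 2 (The box is worth at most a doubling).** *Assume $\mathbb EX=0$, or else $l=-u$. For any Box-EN regularizers at ratio $\delta$, there are EN regularizers at ratio $2\delta$ whose MSE is no larger. In particular, (2) holds.*

*Proof.* If $l=-u$, multiplying $X$ by an independent random sign changes none of $R,M,D$. So we may assume $\mathbb EX=0$.

Let $(c,\alpha,\tau)$ be the Box-EN triple, and put
$$
U=S/\tau,\qquad d_+=u/(c\tau),\qquad d_-=-l/(c\tau).
$$
Then $U\in[-d_-,d_+]$ and $\eta=c\tau G$. The risks $R$ and $M$ equal $c^2\tau^2\mathbb E(G-kU)^2$ with $k=1/c$ and $k=1/(c\gamma)$, respectively.

By Lemma 4, the unboxed triple $(c\rho,\alpha',\tau/\sqrt2)$ has no larger $R$ and no larger $M$. Since $2\delta(\tau/\sqrt2)^2=\delta\tau^2$, it satisfies the hypothesis of Lemma 5 at ratio $2\delta$. ∎

**Theorem 3 (Sharpness and sparsity).** *Call $W\ge1$ sufficient for a class of signals if $\mathrm{MSE}^\star_{\rm EN}(W\delta)\le\mathrm{MSE}^\star_{\rm Box}(\delta)$ for all signals in the class and all $\delta,\sigma_z,\epsilon$.*

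1. *For every box with $l<0<u$, the least sufficient $W$ for zero-mean signals is $2$.*
2. *For a symmetric box and signals with $\mathbb P(X\ne0)\le\kappa$, the infimum $W(\kappa)$ of the sufficient values satisfies, as $\kappa\to0$,*
$$
(1-o(1))\frac{\kappa}{2\log(1/\kappa)}\le W(\kappa)-1\le(1+o(1))\,\kappa\log^2(1/\kappa).
$$
3. *For a Bernoulli($\kappa$) signal in the box $[0,1]$, no finite $W$ is sufficient.*

*Proof. Lower bounds in 1 and 2.* Let $X\in\{l,0,u\}$ have mean zero and $\mathbb P(X\neq0)=\kappa$. Take $\epsilon=0$, $\sigma_z=1$ and $\delta\to\infty$. Write $J_\alpha$ for $J$. Letting $s\to\infty$ in the unclipped risk shows $2J_\alpha+\mathbb ET^2=1+\alpha^2$. Put
$$
N_\alpha=2J_\alpha+\kappa\,\mathbb ET^2=2(1-\kappa)J_\alpha+\kappa(1+\alpha^2),\qquad N=\min_\alpha N_\alpha. \tag{14}
$$

With the box, fix $\alpha$ and let $c=1-1/\delta$. A root of the equation in (3) is admissible because $D\le1$, and it has $\delta\tau^2\to1$. By (6), $\delta M\to N_\alpha-\kappa J_\alpha$.

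Without the box, consider any tuning at ratio $W\delta$ with $M=O(1/\delta)$. Then $W\delta\tau^2\to1$. In (7), the quantity being squared is at least $\max\{(1-c)|X|,\min(|X|,\tau T)\}$. So $c\to1$, $\alpha$ stays bounded, and $\liminf W\delta M\ge N$.

Every sufficient $W$ therefore satisfies $W\ge N/(N_\alpha-\kappa J_\alpha)$ for all $\alpha$. Taking $\alpha=0$ and using $N\ge\kappa$ gives $W\ge2\kappa/(2-\kappa)$, which tends to $2$ as $\kappa\to1$. With Theorem 2, this proves part 1.

As $\kappa\to0$, the minimizer in (14) tends to infinity and solves $2(1-\kappa)\mathbb E(Z-\alpha)_+=\kappa\alpha$. Hence $J_\alpha\sim2\mathbb E(Z-\alpha)_+/\alpha\sim\kappa$. Testing $\alpha^2=2\log(1/\kappa)$ gives $N\le2\kappa(1+\log(1/\kappa))$. Now $W\ge1+\kappa J_\alpha/N$ yields the lower bound in part 2.

*Upper bound in 2.* Use the notation of the proof of Theorem 2, with $d_\pm=d$. Put $L=\log(q(0)/q(d))$ and $\omega(L)=(1+L)e^{-L}$, and let $L_\kappa$ solve $\kappa Le^L=1$. By log-concavity, $q(a)$ lies above $q(0)e^{-La/d}$ on $[0,d]$ and below it afterwards. Thus
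$$
K(d)\ge2q(0)d^2\int_0^1te^{-Lt}dt,\qquad K(d)\ge(1-\omega(L))J .
$$

Suppose $L\ge L_\kappa$. By (6),
$$
\mathbb E(G-U)^2\ge\mathbb E\min(|U|,T)^2+(2-\kappa)K(d).
$$
Also $\mu(0)=0$ and $\mu'\le p$. So by (5), $\nu f_\alpha(U/\nu+Z)$ dominates $G$ for $\nu^2=(1-\kappa/2)(1-\omega(L_\kappa))$.

Suppose $L\le L_\kappa$. Log-concavity gives $p(x)\le2q(0)\cosh(h(\alpha)x)$ and $h(\alpha)d\le L$. Hence $\mu(d)\le2q(0)d\sinh(L)/L$. For small $\kappa$, the inequality $\kappa\sinh(L)/L\le\int_0^1te^{-Lt}dt$ holds at $L_\kappa$, and so it holds for all smaller $L$. Since $|X|\le c\tau d$, we get
$$
2\mathbb E[X\eta]\le2c^2\tau^2\kappa\,d\,\mu(d)\le2c^2\tau^2K(d)\le\mathbb E\eta^2 .
$$
Thus the zero rule has no larger $R$ and no larger $M$.

In both cases Lemma 5 applies at ratio $\delta/\nu^2$. The bound follows from $\omega(L_\kappa)\sim\kappa\log^2(1/\kappa)$.

*Part 3.* With the box, take $\alpha=0$ and $c=a/\tau$, where $a=2\kappa\varphi(0)$. Let $\tau\to\infty$, with $\sigma_z$ defined by (3). These triples are eventually admissible, and
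$$
\limsup M\le\mathbb E(aZ_+-X)^2=\kappa-\kappa^2/\pi .
$$
An unboxed rule is odd, so the Hammersley–Chapman–Robbins bound gives $\mathbb E[X\eta]^2\le\kappa^2(e^{1/\tau^2}-1)\mathbb E\eta^2$. Hence $M\ge\kappa-\kappa^2(e^{1/\tau^2}-1)$. This tends to $\kappa$, because every EN triple has $\tau^2\ge\sigma^2/(W\delta)\to\infty$. ∎

*Remark 3 (The role of the mean).* The model of [1] assumes a zero-mean signal, while its simulations use the Bernoulli signal of part 3. The two settings differ in kind. A one-sided box lets the estimator exploit the mean of the signal even when the data carry almost no information.

**Theorem 4 (Without retuning, the box can be arbitrarily harmful).** *Let $\epsilon=0$ and $\kappa=0.1$. Consider either*

- *(a) $X\in\{0,1\}$, the box $[0,1]$ and $\delta=0.5$; or*
- *(b) $X\in\{0,\pm1\}$ with mean zero, the box $[-1,1]$ and $\delta=0.95$.*

*There are regularizers $\lambda_1,\lambda_2>0$, depending on $\sigma_z$ and shared by both estimators, such that as $\sigma_z\to0$,*
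$$
\mathrm{MSE}_{\rm EN}\le100\,\sigma_z^2,\qquad \mathrm{MSE}_{\rm Box}\sim\frac{\delta}{4\log(1/\sigma_z)} .
$$

*Proof.* Here $\sigma=\sigma_z$ and $M=R$. Let $\bar K=\frac12-K_0$. With the box and $(c,\alpha)=(1,0)$, formula (6) gives $R=\delta\tau^2-\Gamma(\tau)$, where
$$
\Gamma=\tau^2\bar K(1/\tau)\ \text{ in (a)},\qquad \Gamma=\tau^2\big[1.8\bar K(1/\tau)+0.1\bar K(2/\tau)\big]\ \text{ in (b)}.
$$
Also $D<1-\frac12\mathbb P(X\in\{l,u\})=\delta$. So (3) reduces to $\Gamma(\tau)=\sigma^2$. Since $\log\bar K(x)\sim-x^2/2$, its root satisfies $\tau^2\sim1/(4\log(1/\sigma))$, and $R\sim\delta\tau^2$.

Now fix $\sigma$. Regard (3) as a smooth system in $(\tau,b)$, with $c$ and $\alpha$ given by (4). At $\lambda_1=\lambda_2=0$ its Jacobian is triangular, with diagonal entries $\Gamma'(\tau)>0$ and $1$. By the implicit function theorem, $\mathrm{MSE}_{\rm Box}$ tends to the value just found as $(\lambda_1,\lambda_2)\to0$. It remains to find arbitrarily small regularizers at which the EN does well.

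Take $c=1-\sigma^2$ and $\alpha\in[\alpha_1,1]$, with $\alpha_1=0.6$ in (a) and $\alpha_1=0.05$ in (b). The function $N_\alpha$ is convex, with $N_{0.05}<0.931$, $N_{0.6}<0.448$ and $N_1<0.336$. By (7), at $\tau=10\sigma$ and for small $\sigma$,
$$
R/\tau^2\le N_\alpha+O(\sigma)<\delta-0.01 .
$$
Formula (7) also shows that $R/\tau^2$ is nonincreasing in $\tau$. So the unboxed equation in (3) has a unique root $\tau\le10\sigma$, continuous in $\alpha$, and there $M\le100\sigma^2$.

At $\alpha=\alpha_1$ we have $D\ge2cQ(\alpha_1)>\delta$. At $\alpha=1$ we have $D\le0.1+1.8Q(1)<\delta$. Hence $b$ takes all small positive values, and (4) gives arbitrarily small regularizers. ∎

*Remark 4 (Mechanism).* Least squares has an error peak at the interpolation threshold $\delta=1$ [14]. At low noise, the box moves this threshold to $1-\frac12\mathbb P(X\in\{l,u\})$, where the EN is stable in these examples. The reversal occurs at vanishing noise, in contrast with the reversal for projections in [10].

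## V. Numerical Results

The table evaluates (3) in case (a) of Theorem 4, in the limit $\lambda_1\to0$, $\lambda_2/\lambda_1\to0$. The entries come from the formulas above, not from simulations. In this limit the EN has $\alpha\approx0.765$ and MSE about $3.25\,\sigma_z^2$.

| $\sigma_z^2$ | $\mathrm{MSE}_{\rm EN}$ | $\mathrm{MSE}_{\rm Box}$ |
|---|---|---|
| $2.8\times10^{-4}$ | $9.0\times10^{-4}$ | $0.055$ |
| $3.8\times10^{-6}$ | $1.2\times10^{-5}$ | $0.031$ |
| $2.2\times10^{-8}$ | $7.2\times10^{-8}$ | $0.020$ |

By Theorem 1, retuning removes the whole gap in every row.

## VI. Conclusions

We have shown that, for zero-mean signals, a correct box added to the tuned Elastic Net is worth a factor between one and two in measurements, whatever the noise and the matrix uncertainty. The value two cannot be lowered for any box with $l<0<u$. A symmetric box is worth very little for very sparse signals, and a correct box can do unbounded harm if the regularizers are left unchanged. We have not treated boxes that cut into the range of the signal, and the two bounds on $W(\kappa)-1$ differ by logarithmic factors.
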